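# Universal Prediction of Smooth Interval Maps with Non-Flat Critical Points

Claude

*Autonomous unpublished manuscript*

An unknown map of the interval is iterated from a random point, and each state is read by an unknown finite-valued sensor, possibly with noise. The resulting process need be neither stationary nor computable. We construct one computable predictor whose logarithmic error, averaged over $T$ steps, is almost surely $O(\log\log T/\log T)$. This holds for every $C^2$ map with finitely many critical points, all non-flat, every absolutely continuous initial distribution, and every sensor of bounded variation. No invariant measure is used. For smooth maps of the square, no predictor makes the time-averaged mean error tend to zero for every map.

## 1. Introduction

Suppose that a quantity evolves by the logistic law $x_{t+1}=ax_t(1-x_t)$ from a uniformly distributed initial value. The real parameter $a\in(0,4]$ is unknown, and at each step we learn only whether $x_t$ exceeds an unknown threshold. Can we learn to forecast these observations as well as someone who knows the parameter and the threshold?

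Ryabko [1] solved the prediction problem for computable processes and for stationary processes. Neither solution covers this example. Most parameters are not computable. For some parameters even the time averages of the distribution of $x_t$ fail to converge [2], and for some computable parameters the limiting distribution is not computable [3]. An error in $a$ can also be amplified exponentially. The obvious discretization of the parameter therefore uses order $T$ digits for $T$ observations, and gives only a linear bound on the cumulative error.

Our main result is that one predictor nevertheless works for every parameter. It works for every nonconstant analytic map of the interval, and more generally for every $C^2$ map with finitely many critical points, all non-flat. Its time-averaged error obeys a bound of the same order for all these maps, with a constant depending on the source. No such common rate exists for stationary processes [4].

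We now fix the setting. Let $A$ be a finite alphabet. A predictor is a probability measure $\sigma$ on sequences $\omega=y_0y_1\ldots$ in $A$. As in [1], its error on a source $\mu$ at time $t$ and horizon $n$ is

$$r(\mu,\sigma,t,n,\omega)=\log\frac{\mu(y_t\ldots y_{t+n-1}\mid y_0\ldots y_{t-1})}{\sigma(y_t\ldots y_{t+n-1}\mid y_0\ldots y_{t-1})}, \tag{1}$$

and $\bar r(\mu,\sigma,t,n)$ is its mean under $\mu$. Logarithms are binary. We put $\varepsilon_T=\log\log T/\log T$, and $|E|$ denotes the Lebesgue measure of a set, or its cardinality if it is finite.

Let $\mathcal F$ be the class of $C^2$ maps $f:[0,1]\to[0,1]$ whose critical set $\mathcal C=\{f'=0\}$ is finite and consists of *non-flat* points. This means that near each $c\in\mathcal C$,

$$|f(x)-f(c)|=|\varphi_c(x)|^{\ell_c}, \tag{2}$$

where $\ell_c\ge2$, $\varphi_c$ is $C^2$, $\varphi_c(c)=0$, and $\varphi_c'(c)\ne0$. Nothing is assumed about periodic orbits, recurrence, or the Schwarzian derivative.

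A *sensor* is a family of probability distributions $q(\cdot\mid x)$ on $A$ such that each function $q(a\mid\cdot)$ has bounded variation. Examples are partitions into finitely many intervals, applied with or without additive noise. A map $f\in\mathcal F$, a sensor $q$, and a probability density $\psi$ define the source

$$\mu(y_0\ldots y_{T-1})=\int_0^1\prod_{t<T}q(y_t\mid x_t)\,\psi(x)\,dx,\qquad x_t=f^t(x). \tag{3}$$

General conditions for predictability are studied in [5], and [6] shows that one natural enlargement of the stationary class is unpredictable. Rates are known for special classes with infinite memory, such as hidden Markov and renewal processes [7]. Statistical work on dynamical systems usually assumes an invariant measure [8].

Under an ergodic absolutely continuous invariant measure of positive entropy, the rates of Shannon information, Kolmogorov complexity, and expansion coincide [9, 10]. Keller [11] studied exponents of Lebesgue-typical points for unimodal maps with negative Schwarzian derivative. Galatolo [12] related complexity to sensitivity for computable maps. Our Theorem 2 equates information, complexity, and expansion at all large times, to within $O(T\varepsilon_T)$, for every $f\in\mathcal F$ and Lebesgue-almost every point. We know of no earlier universal prediction theorem covering even all logistic maps.

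The proof combines Lorenz's method of analogues [13], in the form of Lempel–Ziv coding [14], with tools from one-dimensional dynamics. These are the bound periods of Benedicks and Carleson [15], Przytycki's estimate for returns to a critical point [16], and cross-ratio distortion [17]. Related recurrence arguments for complex maps appear in [18, 19]. After a close passage to a critical point, we bind the orbit to its own closest earlier passage. The predictor then needs no description of the critical orbit, and the resulting losses telescope.

Section 2 constructs the predictor. Section 3 relates information, complexity, and expansion. Section 4 gives examples and the negative result for the square. The proofs are in the Appendix.

## 2. Prediction for Smooth Interval Maps

Let $J_1<\dots<J_m$ be the components of $[0,1]\setminus\mathcal C$. Call $x$ *regular* if its orbit avoids $\mathcal C$. All but countably many points are regular. The *itinerary* of a regular point is the sequence $w_0w_1\ldots$ defined by $x_t\in J_{w_t}$. We write $w^T=w_0\ldots w_{T-1}$. The predictor treats the itinerary as a hidden variable.

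A *parsing* of $w\in\{1,\dots,m\}^T$ divides it into phrases of two kinds. A *literal* is a single letter. A *copy* is a word $w_t\ldots w_{t+p-1}$ equal to $w_s\ldots w_{s+p-1}$ for some $s<t$, overlap being allowed. Let $z(w)$ be the least number of phrases in a parsing.

Give a literal the weight $1/(2m)$ and a copy of length $p$ the weight $1/(2Tp(p+1))$. Let $\pi_m(w)$ be the largest product of weights over all parsings. Then

$$\sum_{w\in\{1,\dots,m\}^T}\pi_m(w)\le1. \tag{4}$$

Indeed, the weights of all instructions, that is, letters and pairs $(s,p)$, sum to one. The lists of instructions of total length $T$ form a prefix-free set.

The next statement connects the itinerary with an arbitrary sensor. It is a finite-time form of the relation between itineraries and order patterns studied in [20].

**Proposition 1.** *From $m$ and $w\in\{1,\dots,m\}^T$ one can compute a nonempty list of at most $2^{m+5}T$ permutations of $\{0,\dots,T-1\}$ with the following property. If $f\in\mathcal F$ has $m$ intervals $J_i$ and a regular point $x$ has $w^T=w$, then some permutation in the list arranges $x_0,\dots,x_{T-1}$ in nondecreasing order.*

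Put $k=\lceil\sqrt T\rceil$. Choose a permutation from the list and cut it into $k$ consecutive groups, some possibly empty. Assign to each group a distribution on $A$ proportional to a nonzero vector in $\{0,\dots,k\}^A$. Drawing each $y_t$ independently from the distribution of the group containing $t$ gives a distribution on $A^T$. Let $P_{m,w}$ be the average of these distributions over all the choices. For fixed $m$ there are $2^{O(\sqrt T\log T)}$ choices.

Define a distribution on $A^T$ by

$$\sigma_T(y)=\sum_{m=1}^T2^{-m-1}\sum_{w\in\{1,\dots,m\}^T}\pi_m(w)P_{m,w}(y)+\kappa_T|A|^{-T}, \tag{5}$$

where $\kappa_T\ge1/2$ makes the total mass one. Continue $\sigma_T$ beyond time $T$ by independent uniform letters, and set

$$\sigma=\frac12\rho+\frac12\sum_{T\ge1}\frac{\sigma_T}{T(T+1)}. \tag{6}$$

Here $\rho$ is the Markov mixture of [1]. It is included only so that $\sigma$ retains the guarantees of [1] for stationary and Markov sources. The measure $\sigma$ is computable and depends only on $A$.

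**THEOREM 1.** *Let $\mu$ be the source (3) for any $f\in\mathcal F$, any sensor $q$ of bounded variation, and any density $\psi$. For each fixed $n\ge1$ and $\mu$-almost every $\omega$,*

$$\frac1T\sum_{t<T}r(\mu,\sigma,t,n,\omega)=O(\varepsilon_T). \tag{7}$$

*Moreover,*

$$\frac1T\sum_{t<T}\bar r(\mu,\sigma,t,n)\to0. \tag{8}$$

*If $\psi$ is bounded, the left side of (8) is $O(\varepsilon_T)$. The constants may depend on the source and on $n$, and the time from which (7) holds may depend on $\omega$.*

## 3. Information, Complexity, and Expansion

For a regular point $x$, let $I_T(x)$ be the interval of points $x'$ with $f^t(x')\in J_{w_t}$ for all $t<T$. Put

$$\Lambda_T(x)=\max_{0\le t\le T}\log|(f^t)'(x)|.$$

Call a critical point *free* if its orbit does not converge to a periodic orbit with multiplier of modulus less than one. Let

$$D_T(x)=\max\{-\log|x_t-c|:\ t<T,\ c\text{ free}\},$$

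with $D_T=0$ if there are no free critical points. The first estimate holds for every regular point.

**Proposition 2.** *For $f\in\mathcal F$, all sufficiently large $T$, and all regular $x$,*

$$z(w^T)\log T\le\Lambda_T(x)+O\big(D_T(x)+T\varepsilon_T\big),$$

*with constants depending only on $f$.*

The second estimate controls the term $D_T$.

**Proposition 3.** *For each $f\in\mathcal F$ there is a constant $B$ such that, for all sufficiently large $T$,*

$$\big|\{x:D_T(x)>BT/\log T\}\big|\le2^{-\sqrt T}.$$

Let $K$ denote prefix Kolmogorov complexity. No information about $f$ is supplied to the machine.

**THEOREM 2.** *For every $f\in\mathcal F$ and Lebesgue-almost every $x$, the four quantities*

$$-\log|I_T(x)|,\qquad K(w^T),\qquad z(w^T)\log T,\qquad\Lambda_T(x)$$

*differ from one another by $O(T\varepsilon_T)$.*

The theorem compares the quantities at the same time $T$. It does not require any of them to have a limiting rate.

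## 4. Discussion and Examples

Return to the logistic example. By Theorem 1 and Pinsker's inequality, the mean absolute difference between the predicted and true probabilities of the next observation, averaged over $t<T$, is $O(\sqrt{\varepsilon_T})$. This holds for every $a\in(0,4]$, including the parameters of [2, 3]. If the itinerary itself is observed, Theorem 2 shows that ordinary Lempel–Ziv coding with an unbounded window already has almost sure redundancy $O(T\varepsilon_T)$.

Some restriction on critical points is necessary. Take a $C^\infty$ map that sends each of two disjoint intervals affinely onto a larger interval containing both, and is constant on a third interval. The constant value can be given any itinerary with respect to the first two intervals. Starting in the third interval then produces an arbitrary deterministic binary sequence after the first letter. No predictor handles all such sequences.

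In dimension two, non-flat critical points are no longer enough.

**THEOREM 3.** *There are a constant $c_0>0$ and a family of $C^\infty$ maps of the unit square, $F_\theta(u,v)=(F^{(1)}(u),F^{(2)}_\theta(u,v))$, with the following properties.*

1) *The map $F^{(1)}$ and all the maps $F^{(2)}_\theta(u,\cdot)$ belong to $\mathcal F$ and have only quadratic critical points.*

2) *Let the initial point be uniform, and let $\mu_\theta$ be the binary source recording whether the second coordinate exceeds a certain fixed threshold. For every predictor $\tau$, computable or not, there is a $\theta$ such that*

$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\bar r(\mu_\theta,\tau,t,1)\ge c_0.$$

One coordinate acts as a timer. It lets the other contract for a long time and then expand, which reveals digits of $\theta$ at a linear rate. A different mechanism for prescribing the behavior of sets of positive area is due to Colli and Vargas [21].

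We do not know whether analytic maps of the square admit a universal predictor, whether the rate $\varepsilon_T$ is optimal, or whether $\rho$ alone predicts all sources (3). The constants in Theorem 1 are not claimed to be uniform in $f$, and no efficient algorithm for evaluating (6) is claimed.

## APPENDIX

**Proof of Proposition 1.** Let $e_i=\pm1$ be the sign of $f'$ on $J_i$. We try all $2^m$ sign vectors, so assume the signs are known. Let $\alpha_i$ map $[0,1]$ affinely onto $[(3i-2)/(3m),(3i-1)/(3m)]$ with orientation $e_i$. For regular $x$ put

$$H(x)=\lim_{j\to\infty}\alpha_{w_0}\circ\dots\circ\alpha_{w_j}(0).$$

Two points have the same value of $H$ exactly when their itineraries agree. Looking at the first disagreement shows that $H(x)<H(x')$ implies $x<x'$.

For $1\le p\le T$ put $v_p=\operatorname{sign}(x_{T-p}-x_T)$. The word $w$ and the vector $(v_p)$ determine the comparison of $x_s$ and $x_t$ for all $s<t<T$. If the two itineraries disagree within $T-t$ letters, the first disagreement decides. Otherwise the sign of $x_s-x_t$ is $v_{t-s}$ times a known product of the $e_i$.

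Let $\xi_p$ be the fixed point of the contraction $\alpha_{w_{T-p}}\circ\dots\circ\alpha_{w_{T-1}}$. It is a rational number computable from $w$. This contraction takes $H(x_T)$ to $H(x_{T-p})$. Hence

$$v_p=\operatorname{sign}(\xi_p-H(x_T))$$

whenever the right side is nonzero. There are at most $2T+1$ possible positions of $H(x_T)$ among the $\xi_p$, and each determines the set $Z=\{p:\xi_p=H(x_T)\}$.

If $p\in Z$, then $x_{T-p}$ and $x_T$ have the same itinerary, which is therefore periodic. Its least period $p_0$ divides $p$, and all the points $x_{T-jp_0}$ with $0\le jp_0\le p$ have this itinerary. In particular $p_0=\min Z$. The map $g=f^{p_0}$ is a strictly monotone self-map of the set of points with this itinerary.

If $g$ increases, its orbits are strictly monotone or constant, so $v_p=v_{p_0}$. If $g$ decreases, the same argument for $g^2$ gives $v_p=v_{2p_0}$ when $p/p_0$ is even. When $p/p_0$ is odd we have $v_p=v_{p_0}$, because $g(y)-y$ is strictly decreasing and its sign alternates along an orbit.

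Thus there are at most $9(2T+1)$ candidates for $(v_p)$, all computable. Each candidate giving consistent comparisons supplies a sorting permutation, with ties broken by index. Add the identity to make the list nonempty. Q.E.D.

**Preliminary estimates.** Extend $f$ to a $C^2$ map of $\mathbb R$ with the same critical points, satisfying (2), and affine with slopes of modulus 2 near infinity. Choose $R\ge2$ such that $|f(x)|>|x|$ for $|x|\ge R$. Put

$$d(x)=\min\{1,\operatorname{dist}(x,\mathcal C)\},\quad d_t=d(x_t),\quad \ell=1+\sum_{c}(\ell_c-1),\quad L=\log T.$$

Until the proof of Theorem 1, constants depend only on $f$. By (2),

$$|f'(x)|\asymp\prod_c|x-c|^{\ell_c-1}\ \text{ on }[-R,R],\qquad \left|\frac{f''(x)}{f'(x)}\right|\le\frac{C}{d(x)}. \tag{A.1}$$

Since $\log(1+p)\le\log L+2p/L$, any $N$ nonnegative integers $p_i$ with sum at most $T$ satisfy

$$\sum_i\log(1+p_i)\le N\log L+2T/L. \tag{A.2}$$

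**Lemma 1** (cf. [16]). *There is $\gamma>0$ such that, for free $c$ and small $\epsilon$, two visits of an orbit to $(c-\epsilon,c+\epsilon)$ are at least $\gamma\log(1/\epsilon)$ steps apart.*

*Proof.* Suppose that $y$ and $f^p(y)$ lie in this interval, and let $M=\sup|f'|$. On $W=[c-3\epsilon,c+3\epsilon]$ we have $|(f^p)'|\le C'\epsilon M^p$. If this bound is at most $1/2$, then $f^p$ maps $W$ into itself as a contraction, and $c$ is not free. Hence $C'\epsilon M^p>1/2$. Q.E.D.

**Lemma 2.** *There is $\eta>0$ with the following property. If*

$$\epsilon\,|(f^j)'(x)|\le\frac{\eta\,d_j}{(j+1)^2}\qquad(0\le j<p),$$

*then every regular point within $\epsilon$ of $x$ has the same first $p$ itinerary letters as $x$.*

*Proof.* Take $\eta\le1/4$ with $8C\eta\le\ln2$, and let $|x'-x|\le\epsilon$. We show by induction that

$$|x_j'-x_j|\le\epsilon|(f^j)'(x)|\exp\Big(4C\eta\sum_{i<j}(i+1)^{-2}\Big).$$

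For $j<p$ this bound is at most $2\eta d_j/(j+1)^2\le d_j/2$. The segment between $x_j$ and $x_j'$ therefore avoids $\mathcal C$. By (A.1), $\ln|f'|$ varies on it by at most $4C\eta/(j+1)^2$, which gives the next step. Q.E.D.

**Proof of Proposition 2.** First consider a critical point $c$ that is not free. Let $y$ be a point of its attracting cycle, of period $p$. Choose a small interval centered at $y$ on which $f^p$ is a contraction, and whose two open halves avoid $\mathcal C$ for $p$ steps. Then $f^p$ maps each half into a half. A fixed iterate takes some neighborhood $N_c$ of $c$ into this interval. Hence an itinerary becomes $2p$-periodic a bounded time after the orbit enters $N_c$.

Let $T'$ be the minimum of $T$ and the first entrance time into any $N_c$. The letters from time $T'$ onward form $O(1)$ phrases, so we may assume $T'>1$. Writing $D=D_T(x)$, we have $-\log d_t\le D+O(1)$ for $t<T'$.

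Put

$$\delta=L^5/T,\qquad Q_t=|(f^t)'(x)|/d_t.$$

Let $p(t,\epsilon)$ be the least $j\ge0$ such that $\epsilon|(f^j)'(x_t)|>\eta d_{t+j}/(j+1)^2$, or infinity if there is none. By Lemma 2, an earlier orbit point within $\epsilon$ of $x_t$ supplies a copy of length $p(t,\epsilon)$ starting at $t$.

Write $w_0$ as a literal and continue from $t=1$ by steps of three types. The step that reaches $T'$ is cut there. The inequalities for $Q$ below concern all the other steps.

(a) *Here $d_t\ge2^{-L^2}$, and $|x_s-x_t|\le\delta d_t$ for some $s<t$.* Write a copy of length $p=p(t,\delta d_t)$. For large $T$ we have $\delta\le\eta$, so $p\ge1$. The definition of $p$ gives

$$\log(Q_{t+p}/Q_t)\ge\log(1/\delta)-2\log(p+1)-O(1). \tag{A.3}$$

(b) *Here $d_t\ge2^{-L^2}$, and there is no such $s$.* Write a literal. By (A.1), $\log(Q_{t+1}/Q_t)\ge-O(L^2)$.

The set $\{y\in[0,1]:2^{-i-1}<d(y)\le2^{-i}\}$ is covered by $O(1)$ intervals of length $2^{-i}$. The points of type (b) in it are more than $\delta2^{-i-1}$ apart, so there are $O(1/\delta)$ of them. Summing over $i\le L^2$ gives $O(T/L^3)$ steps of this type. Their total contribution to the change of $\log Q$ is at least $-O(T/L)$.

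(c) *Here $d_t<2^{-L^2}$.* For large $T$, $d_t=|x_t-c|$ with $c$ free. By Lemma 1 there are $O(T/L^2)$ such times. Let

$$b_t=\min_{s<t}|x_s-c|,$$

and choose $s$ attaining the minimum. By (2),

$$|x_{s+1}-x_{t+1}|\le\epsilon:=C'\max(b_t,d_t)^{\ell_c}.$$

Write $w_t$ as a literal, followed by a copy of length $p=p(t+1,\epsilon)$ if $p>0$. Then

$$\frac{Q_{t+1+p}}{Q_t}\ge\frac{\eta\,d_t|f'(x_t)|}{\epsilon(p+1)^2}.$$

We have $d_t|f'(x_t)|\asymp d_t^{\ell_c}$ and $\max(b_t,d_t)/d_t=b_t/b_{t+1}$. Therefore

$$\log(Q_{t+1+p}/Q_t)\ge-\ell_c\log(b_t/b_{t+1})-2\log(p+1)-O(1). \tag{A.4}$$

For each $c$, the nonnegative terms $\log(b_t/b_{t+1})$, $1\le t<T$, have sum at most $D$.

Let $t_*$ be the beginning of the last step. The increments of $\log Q$ over the preceding steps sum to

$$\log Q_{t_*}-\log Q_1\le\Lambda_T+O(D+1).$$

If $N$ of these steps have type (a), then (A.2)–(A.4) and the estimate in (b) give

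$$N\big(L-7\log L-O(1)\big)\le\Lambda_T+O(D+T/L).$$

Since $z(w^T)\le N+O(T/L^2)$ and $0\le\Lambda_T=O(T)$, the proposition follows. Q.E.D.

**Proof of Proposition 3.** For bounded open intervals with $\overline V\subset U$, let $E,E'$ be the components of $U\setminus V$, and put

$$[U,V]=\frac{|U||V|}{|E||E'|}=\frac{|V|}{|E|}+\frac{|V|}{|E'|}+\frac{|V|^2}{|E||E'|}.$$

Let $U\subset[-R,R]$, and let $V'\subset U'$ be components of $f^{-1}V$ and $f^{-1}U$. Their endpoints are mapped to endpoints of $V$ and $U$, respectively. We need two estimates.

First, there is $\eta_1>0$ such that, if $U'$ contains no critical point and $|U'|\le\eta_1$, then

$$[U',V']\le2^{O(|U'|)}[U,V]. \tag{A.5}$$

Away from $\mathcal C$ this follows from the mean value theorem, since $\ln|f'|$ is Lipschitz there. Near $c$ the same argument applies to $\varphi_c$. The power map in (2) has negative Schwarzian derivative and so does not decrease this cross-ratio [17, Sec. IV.1].

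Second, with no condition on $U'$,

$$[U',V']\le C'[U,V]^{1/\ell} \tag{A.6}$$

whenever $[U,V]$ is below a suitable constant. To prove this, consider intervals $J\subset W\subset[-R,R]$. The interval $J$ contains a subinterval $J'$ whose length and distance from $\mathcal C$ are both at least a constant times $|J|$. By (A.1),

$$\max_W|f'|=O\big((|W|/|J|)^{\ell-1}\big)\min_{J'}|f'|.$$

Consequently $(|J|/|W|)^\ell=O(|f(J)|/|f(W)|)$. Apply this with $J=V'$ and with $W$ the union of $V'$ and either component of $U'\setminus V'$. Then $|f(J)|\le|V|$ and $|f(W)|\ge\min(|E|,|E'|)\ge|V|/[U,V]$. Thus $|V'|/|W|=O([U,V]^{1/\ell})$ on both sides, which proves (A.6).

Now fix a free $c$ and $t<T$. Put

$$\epsilon=2^{-BT/(2L)},\qquad U=(c-\epsilon,c+\epsilon),\qquad V=(c-\epsilon^2,c+\epsilon^2).$$

Given $x\in f^{-t}V$, let $U_j,V_j$ be the components of $f^{-(t-j)}U$ and $f^{-(t-j)}V$ containing $x_j$, for $0\le j\le t$. They lie in $[-R,R]$.

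A point of $U_j$ visits $U$ at time $t-j$. By Lemma 1, no point belongs to more than

$$N=1+2L/(\gamma B)$$

of the intervals $U_j$. Hence $\sum_j|U_j|\le2RN$. At most $C_1N$ of these intervals contain a critical point or are longer than $\eta_1$, where $C_1$ does not depend on $B$.

Choose $B$ so large that $\ell^{C_1N}=O(T^{1/4})$. Start from $[U,V]\le16\epsilon$ and go backward, using (A.6) at these exceptional indices and (A.5) elsewhere. For large $T$ we obtain, at every index,

$$-\log[U_j,V_j]\ge\ell^{-C_1N}\big(\log(1/\epsilon)-4\big)-O(N)\ge T^{2/3}.$$

By induction this also verifies the smallness needed in (A.6). In particular $|V_0|\le2^{-T^{2/3}}|U_0|$.

The map $f^t$ has at most $(|\mathcal C|+1)^{C_1N}=T^{O(1)}$ intervals of monotonicity on $U_0$. So $U_0$ contains at most that many components of $f^{-t}V$. Summing over the disjoint intervals $U_0$ gives

$$|f^{-t}V|\le T^{O(1)}2^{-T^{2/3}}.$$

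It remains to sum over $t$ and $c$. Q.E.D.

**Proof of Theorem 2.** The map $f^t$ is monotone on each interval $I=I_t(x)$. Summing over these intervals gives

$$\int_0^1|(f^t)'(x)|\,|I_t(x)|\,dx=\sum_I|I|\,|f^t(I)|\le1.$$

Since $I_T\subset I_t$ for $t\le T$, it follows that $\int2^{\Lambda_T}|I_T|\,dx\le T+1$.

Let $G_T$ be the set of regular points satisfying

$$D_T\le BT/L,\qquad 2^{\Lambda_T}|I_T|\le(T+1)2^{\sqrt T}.$$

By Proposition 3 and Markov's inequality, its complement has measure at most $2^{1-\sqrt T}$. On $G_T$, Proposition 2 gives $z(w^T)=O(T/L)$. Using (A.2), we obtain uniformly on $G_T$

$$-\log\pi_m(w^T)\le z(w^T)L+O(T\varepsilon_T)\le\Lambda_T+O(T\varepsilon_T)\le-\log|I_T|+O(T\varepsilon_T). \tag{A.7}$$

By (4) and the computability of $\pi_m$, we have $K(w^T)\le-\log\pi_m(w^T)+O(L)$. By Kraft's inequality, $-\log|I_T|\le K(w^T)+\sqrt T$ outside a set of measure at most $2^{-\sqrt T}$. These two bounds close the chain (A.7). The Borel–Cantelli lemma completes the proof. Q.E.D.

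**Proof of Theorem 1.** Let $V(x)$ be the sum over $a\in A$ of the variations of $q(a\mid\cdot)$ on $[0,x]$, and let $M=V(1)+1$. The sets

$$\{x:(i-1)M/k\le V(x)<iM/k\},\qquad1\le i\le k,$$

partition $[0,1]$ into consecutive intervals, some possibly empty. On each nonempty one put $n_a=\lceil k\sup q(a\mid\cdot)\rceil$. Then $\sum_an_a=k+O(1)$, and throughout that interval

$$q(a\mid x)\le(1+O(1/k))\,n_a\Big/\sum_bn_b.$$

For regular $x$, these intervals cut the sorted points $x_0,\dots,x_{T-1}$ into consecutive groups. By Proposition 1, the corresponding product distribution occurs in the average $P_{m,w^T}$. Hence, for all $y\in A^T$,

$$\prod_{t<T}q(y_t\mid x_t)\le2^{O(\sqrt T\,L)}P_{m,w^T}(y). \tag{A.8}$$

Suppose first that $\psi$ is bounded. Split the integral (3) as $\mu=\mu'+\mu''$, where $\mu'$ is the integral over $G_T$. The total mass of $\mu''$ is $O(2^{-\sqrt T})$. By (A.7), an interval $I_T$ that meets $G_T$ and has itinerary $w$ has length at most $2^{O(T\varepsilon_T)}\pi_m(w)$. Together with (A.8), (5), and (6), this gives

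$$\mu'(y)\le2^{C_2T\varepsilon_T}\sigma(y)\qquad(y\in A^T)$$

for large $T$ and some constant $C_2$.

Put $S_T=\log\big(\mu(y_0\ldots y_{T-1})/\sigma(y_0\ldots y_{T-1})\big)$. If $S_T>C_2T\varepsilon_T+1$, then $\mu(y)<2\mu''(y)$. This event therefore has probability $O(2^{-\sqrt T})$. Also $\mu(S_T<-\sqrt T)\le2^{-\sqrt T}$. Thus $S_T=O(T\varepsilon_T)$ almost surely. The uniform term in (5) gives $S_T\le O(T)$ everywhere, so $0\le E_\mu S_T=O(T\varepsilon_T)$ as well.

For general $\psi$, the source $\mu$ is absolutely continuous with respect to the source $\mu_1$ with uniform initial density. By martingale convergence, the ratio of $\mu$ to $\mu_1$ on the first $T$ letters has a finite positive limit $\mu$-almost surely. The almost sure bound on $S_T$ is therefore unchanged. Since $S_T/T$ is bounded above and has nonnegative mean, Fatou's lemma gives $E_\mu S_T/T\to0$.

All the assertions now follow from the identity

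$$\sum_{t<T}r(\mu,\sigma,t,n,\omega)=\sum_{j<n}(S_{T+j}-S_j).$$

Q.E.D.

**Proof of Theorem 3.** We work on the torus $(\mathbb R/\mathbb Z)^2$ with uniform initial point, and pass to the square afterward. Constants do not depend on $\theta$.

*The first coordinate.* Let $h(u)=2u-(2\pi)^{-1}\sin2\pi u$. A *run* is a maximal period during which an orbit stays in one of the half-circles $\pm(0,1/2)$. Define $a_0=1/2$ and $a_j\in(0,1/2)$ by $h(a_j)=a_{j-1}$. A run starting in $\pm(a_j,a_{j-1})$ has length $j$. Since $h(u)-u\asymp u^3$ near zero, $a_j\asymp j^{-1/2}$ and $a_{j-1}-a_j\asymp j^{-3/2}$.

We use the standard bounded distortion of the map taking the start of one run to the start of the next [22]. It gives the following fact: conditionally on the initial half-circle and the lengths of the first $i$ runs, the starting point of run $i+1$ has a density on its half-circle bounded above and below by positive constants independent of $i$.

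Fix $0<\beta<1/2-a_1$ and $0<\epsilon<1/4$. Let $E_T$ be the event that some run starts before time $\epsilon T$, has length in $[T/4,T/2]$, and has its last point within $\beta$ of $1/2$.

A run length truncated at $\epsilon T$ has mean $O(\sqrt{\epsilon T})$. By Markov's inequality, each of the first $c_1\sqrt{\epsilon T}$ runs starts before $\epsilon T$ with probability at least $1/2$, for a suitable $c_1>0$. Given this, it meets the other two requirements with probability at least a constant times $T^{-1/2}$. Here the condition on the last point is handled by the density bound for the following run. The events for different runs are disjoint. Hence $P(E_T)$ is bounded below by a positive constant for large $T$.

*The second coordinate.* Consider odd $C^\infty$ functions $g:\mathbb R\to\mathbb R$ with $g'>0$, $g(v+1)=g(v)+6$, and $g(v)=6v$ on $[1/6,5/6]$. Each defines a circle map. Choose one, $g_*$, and a closed interval $W\subset(0,1/6)$ such that:

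- $g_*(W)\subset W$, and all of $W$ is attracted to a fixed point $v_*$ with $g_*'(v_*)<1$;
- outside $\pm W$ on the circle, $g_*'\ge6$;
- $g_*'(v)\ge7$ if $v\notin\pm W$ and $|g_*(v)|\le1/2$.

For instance, take $g_*(v)=7v$ on $[0,0.001]$, let its graph cross the diagonal once on $W=[0.001,0.1]$, and then let it rise steeply to join the line $6v$.

Each point of the circle has six preimages, and the sum of $1/g_*'$ over those outside $\pm W$ is at most $5/6+1/7=41/42$. Thus the points avoiding $\pm W$ for $s$ steps have measure at most $(41/42)^s$.

For $\theta=\sum_{j\ge1}\theta_j6^{-j}$ with $\theta_j\in\{1,2\}$, choose a function $g_\theta$ of the same kind with $g_\theta(v_*)=\theta$. We take convex combinations of the two functions chosen for $\theta=1/5$ and $\theta=2/5$. Let $\chi$ be a smooth even function on the circle with values in $[0,1]$, equal to 0 on $[-a_1,a_1]$ and to 1 within $\beta$ of $1/2$. The map of the torus is

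$$(u,v)\mapsto\big(h(u),\ (1-\chi(u))g_*(v)+\chi(u)g_\theta(v)\big). \tag{A.9}$$

The sensor writes 2 if the distance of $v$ from $\mathbb Z$ exceeds $3/10$, and 1 otherwise.

Condition on an initial value $u$ for which $E_T$ occurs. The derivatives in $v$ are bounded below. So at the start of the long run, the density of the second coordinate is at most $C_3^{\epsilon T}$, with $C_3$ independent of $\epsilon$. The map $g_*$ is applied at every step of this run except the last, when $g_\theta$ is applied.

Choose $\epsilon$ so that $C_3^\epsilon(41/42)^{1/8}<1$. With conditional probability tending to one, the second coordinate enters $\pm W$ within the first $T/8$ steps of the run. It then converges exponentially to $\pm v_*$, and the last step sends it within $2^{-c_2T}$ of $\pm\theta$, for some $c_2>0$.

The orbit of $\theta$ under multiplication by 6 stays in $[1/5,7/30]\cup[11/30,2/5]$. Near this set and its reflection, the second component of (A.9) is $6v$ for every $u$. Hence, with probability bounded below, the first $T$ observations contain the word $\theta_1\ldots\theta_N$, where $N=\lfloor c_3T\rfloor$ and $0<c_3<1/4$.

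*Passage to the square.* The map (A.9) commutes with changing the sign of either coordinate. It therefore descends to a map $F_\theta$ of the square under $(u,v)\mapsto(\sin^2\pi u,\sin^2\pi v)$. This map is $C^\infty$, since a smooth even function is a smooth function of the square of its argument [23]. The derivatives of the circle maps are positive, so the resulting interval maps have only quadratic critical points. The sensor becomes a threshold.

The uniform distribution on the square lifts to a density proportional to $|\sin2\pi u\,\sin2\pi v|$, which is positive almost everywhere. Thus under $\mu_\theta$ the word $\theta_1\ldots\theta_N$ still appears among the first $T$ letters with probability at least some $c_4>0$, for all $\theta$ and all large $T$.

*The lower bound.* Replace $\tau$ by its average with the fair-coin measure. This increases the divergence

$$\Delta_T(\theta)=\sum_{t<T}\bar r(\mu_\theta,\tau,t,1)$$

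by at most one, and ensures $\Delta_T\le T+1$. Give $\theta$ independent uniform digits. If the observations were drawn from $\tau$ independently of $\theta$, they would contain $\theta_1\ldots\theta_N$ with probability at most $T2^{-N}$. The data-processing inequality, applied to this event, gives

$$E\,\Delta_T(\theta)\ge c_4(N-\log T)-1.$$

By Fatou's lemma, $E\limsup_T\Delta_T(\theta)/T\ge c_3c_4$. The theorem follows with $c_0=c_3c_4$. Q.E.D.

## LITERATURE CITED

1. B. Ya. Ryabko, "Prediction of random sequences and universal coding," *Probl. Inf. Transm.*, 24, No. 2, 87–96 (1988).
2. F. Hofbauer and G. Keller, "Quadratic maps without asymptotic measure," *Commun. Math. Phys.*, 127, 319–337 (1990).
3. C. Rojas and M. Yampolsky, "How to lose at Monte Carlo: a simple dynamical system whose typical statistical behavior is non-computable," *Proc. 52nd ACM Symp. on Theory of Computing* (2020).
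4. P. C. Shields, "Universal redundancy rates do not exist," *IEEE Trans. Inf. Theory*, 39, 520–524 (1993).
5. D. Ryabko, "On finding predictors for arbitrary families of processes," *J. Mach. Learn. Res.*, 11, 581–602 (2010).
6. D. Ryabko and B. Ryabko, "Predicting the outcomes of every process for which an asymptotically accurate stationary predictor exists is impossible," arXiv:1509.07776 (2015).
7. Y. Han, T. Jiang, and Y. Wu, "Prediction from compression for models with infinite memory, with applications to hidden Markov and renewal processes," arXiv:2404.15454 (2024).
8. K. McGoff, S. Mukherjee, and N. Pillai, "Statistical inference for dynamical systems: a review," *Stat. Surv.*, 9, 209–252 (2015).
9. A. A. Brudno, "Entropy and the complexity of the trajectories of a dynamical system," *Trans. Moscow Math. Soc.*, 44, 127–151 (1983).
10. F. Ledrappier, "Some properties of absolutely continuous invariant measures on an interval," *Ergodic Theory Dynam. Systems*, 1, 77–93 (1981).
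11. G. Keller, "Exponents, attractors and Hopf decompositions for interval maps," *Ergodic Theory Dynam. Systems*, 10, 717–744 (1990).
12. S. Galatolo, "Complexity, initial condition sensitivity, dimension and weak chaos in dynamical systems," *Nonlinearity*, 16, 1219–1238 (2003).
13. E. N. Lorenz, "Atmospheric predictability as revealed by naturally occurring analogues," *J. Atmos. Sci.*, 26, 636–646 (1969).
14. J. Ziv and A. Lempel, "A universal algorithm for sequential data compression," *IEEE Trans. Inf. Theory*, 23, 337–343 (1977).
15. M. Benedicks and L. Carleson, "On iterations of $1-ax^2$ on $(-1,1)$," *Ann. Math.*, 122, 1–25 (1985).
16. F. Przytycki, "Lyapunov characteristic exponents are nonnegative," *Proc. Amer. Math. Soc.*, 119, 309–317 (1993).
17. W. de Melo and S. van Strien, *One-Dimensional Dynamics*, Springer, Berlin (1993).
18. M. Denker, F. Przytycki, and M. Urbański, "On the transfer operator for rational functions on the Riemann sphere," *Ergodic Theory Dynam. Systems*, 16, 255–266 (1996).
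19. G. Levin, F. Przytycki, and W. Shen, "The Lyapunov exponent of holomorphic maps," *Invent. Math.*, 205, 363–382 (2016).
20. C. Bandt, G. Keller, and B. Pompe, "Entropy of interval maps via permutations," *Nonlinearity*, 15, 1595–1602 (2002).
21. E. Colli and E. Vargas, "Non-trivial wandering domains and homoclinic bifurcations," *Ergodic Theory Dynam. Systems*, 21, 1657–1681 (2001).
22. M. Thaler, "Estimates of the invariant densities of endomorphisms with indifferent fixed points," *Israel J. Math.*, 37, 303–314 (1980).
23. H. Whitney, "Differentiable even functions," *Duke Math. J.*, 10, 159–160 (1943).
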